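# Quantized Compressive K-Means: a Sharp Threshold for Random Centroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Compressive K-Means (QCKM) learns $K$ centroids in $\mathbb R^n$ from $m$ pooled one-bit measurements. Experiments suggest that quantization increases $m$ by at most 25%. We determine how many measurements the best possible decoder needs, for equally weighted point clusters with independent Gaussian centroids. We take Gaussian frequencies and let $K\to\infty$, with $n\ge\log^7K$ and with centroids spread over between $\log^4K$ and $K^{o(1)}$ kernel widths.

In this model the one-bit sketch has an all-or-nothing transition at $m=2nK$. Below it, every decoder misses almost all centroids. Above it, an exhaustive search locates almost all of them. A cosine sketch stored with the same precision has its transition at $nK$. Quantization thus doubles the required size, and no centered one-bit periodic signature does better. Changing the sensor can help: if the examples are rounded to a grid before being sketched, any fixed positive multiple of $nK$ suffices.

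## 1 Introduction

Compressive K-Means (CKM) [2] clusters a dataset $X=\{x_i\}_{i=1}^N\subset\mathbb R^n$ after reducing it to one vector of averaged random Fourier features. Schellekens and Jacques [1] replaced the complex exponential by a general periodic *signature* $f$. With random frequencies $\Omega=(\omega_1,\dots,\omega_m)$ and a uniform dithering $\xi$, their sketch is
$$
z_{X,f}=\frac1N\sum_{i=1}^N f(\Omega^Tx_i+\xi)\in\mathbb R^m. \tag{1}
$$
QCKM uses the one-bit universal quantizer $q=\operatorname{sign}\circ\cos$ [7].

They prove that (1) estimates the CKM cost up to an additive constant, for a fixed pair of distributions, and they infer that the shape of $f$ is secondary. Their experiments give a sketch size proportional to $nK$, and 15 to 25% above that of CKM. They leave open how large $m$ must be. This raises the following question: *how small can the one-bit sketch be if both the decoder and the signature are chosen optimally?*

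We answer it for $K\to\infty$ equally weighted clusters with independent Gaussian centroids of norm about $R$. Frequencies are standard Gaussian, $n\ge\log^7K$, and $\log^4K\le R\le K$. Write $R=K^\rho$. The critical sketch sizes are as follows.

| Sensor | Clusters | Critical $m/(nK)$ |
|---|---|---|
| cosine | points | $1+2\rho$ |
| universal quantizer $q$ | points | $2+2\rho$ |
| any centered $\pm1$ signature | points | at least $2+2\rho$ |
| $q$ | Gaussian of width $K^{-\gamma}$, with $0<\gamma\le1$, $n\ge K^{1-\gamma}$, $N\ge K^2$ | $1+\gamma+2\rho$ |
| $q$ with suitable fresh noise for each example | points, $N\ge K^2$ | $1+2\rho$ |
| $q$ on inputs rounded to precision $K^{-\theta}$, $0<\theta\le 1$ | points | at most $2\theta+2\rho$ |

All sketch entries are stored as multiples of $1/K$. In the second, third and last rows, this involves no rounding.

The following heuristic explains the constants. An entry of $Kz_{X,f}$ fluctuates on the scale $\sqrt K$, so it carries $\frac12\log K$ nats. Moving every centroid by $\delta$ changes it by about $\delta\sqrt K$ for the cosine, but by $\sqrt{\delta K}$ for the square wave. The sketch therefore reacts to displacements of size $K^{-\beta}$, with $\beta=\frac12$ and $\beta=1$ respectively. Describing the centroids at that resolution takes $2(\beta+\rho)nK$ entries.

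Our lower bound shows that a decoder must pay for this fine resolution *even when it only wants a coarse answer*. Counting possible sketches against coarse answers would give only about $2\rho nK$.

**Outline:** Sec. 2 fixes the model. Sec. 3 proves matching bounds for general signatures. They rest on a Littlewood–Offord inequality for $K$ periodic waves in a dimension that may be only polylogarithmic in $K$. Sec. 4 applies them to one-bit signatures, Sec. 5 proves the last three rows of the table, and Sec. 6 concludes.

**Related work:** For reweighted Fourier features, Gribonval et al. [3] prove that $nK^2$ measurements suffice up to logarithms. Their guarantee is uniform over separated mixtures, whereas ours concern random centroids. Schellekens and Jacques [4] transfer such guarantees to quantized sketches, with an additional error term. The 25% overhead, also reported in the survey [5], is empirical, and [6] investigates numerically whether failures come from the sketch or from the decoder. We know of no earlier sharp threshold for either sketch, nor of a lower bound that separates their sizes for all decoders.

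The closest sharp results concern discrete unknowns. In the pooled data problem [8, 9], each count also carries half a logarithm of information. We borrow from [9] the ideas of counting typical outcomes and of revealing part of the unknown to the decoder. Our last row is a geometric counterpart of those results. All-or-nothing transitions are established in [10] for sparse regression and in [11] for noiseless channels with a fixed output alphabet. Here the unknowns are continuous and the alphabet grows, so the relevant entropy is set by the roughness of the signature.

Lemma 2 combines the moment method with a Cauchy–Schwarz symmetrization as in [12]. It is close in spirit to results on bounded independence in pseudorandomness [13, 14].

## 2 Background: Quantized Compressive K-Means (QCKM)

**Model:** Throughout, $K\to\infty$ and
$$
\lambda:=\log K,\qquad n\ge\lambda^7,\qquad \lambda^4\le R\le K,\qquad \rho:=\log R/\log K. \tag{2}
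$$
The centroids $\mathcal C=(c_1,\dots,c_K)$ are i.i.d. $\mathcal N(0,\frac{R^2}nI_n)$. Independently of the data and of each other, $\omega_j\sim\mathcal N(0,I_n)$ and $\xi_j\sim\mathcal U([0,2\pi])$. The kernel width is thus the unit of length, and $m$ counts real entries, each with its own frequency.

A *signature* is a measurable, centered, $2\pi$-periodic function with values in $[-1,1]$. It may depend on $K$. We set
$$
S(\mathcal C):=\sum_{k=1}^Kf(\Omega^Tc_k+\xi)\in\mathbb R^m
$$
and write $s(\mathcal C)$ for a generic entry. The data consist of *point clusters* if $X$ contains $N/K$ copies of each centroid. In that case $S(\mathcal C)=Kz_{X,f}$.

A *decoder* maps an observation $y$, together with $\Omega$ and $\xi$, to $K$ points $\widehat{\mathcal C}$. Let $\mathrm{rec}_t$ be the fraction of the $c_k$ within distance $t$ of $\widehat{\mathcal C}$. We call $m$

- *insufficient* if $\mathrm{rec}_t\to0$ in probability, for every decoder and every $t=o(R)$;
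- *sufficient* if, for every fixed $\epsilon>0$, some decoder has $\mathbb P(\mathrm{rec}_\epsilon\ge1-\epsilon)\to1$.

We call $m^*$ the *threshold* if, for every fixed $\eta\in(0,1)$, every $m\le(1-\eta)m^*$ is insufficient and every $m\ge(1+\eta)m^*$ is sufficient.

**Notation:** Norms $\|f\|$ and measures $|E|$ on the circle refer to the uniform probability measure. With $F_p$ the Fourier coefficients of $f$ and $\zeta\sim\mathcal N(0,1)$, put
$$
v(w):=\|f(\cdot+w)-f\|^2,\qquad \bar v(d):=\mathbb E\,v(d\zeta)=2\sum_{p\ne0}|F_p|^2\big(1-e^{-p^2d^2/2}\big).
$$
Inequalities are asserted for large $K$. The letter $C$ denotes constants that depend at most on the fixed constant $A$ in our hypotheses. We use two elementary facts.

- **(F1)** Modulo $2\pi$, a Gaussian variable with any mean and standard deviation at least $d$ has density at most $C/\min(d,1)$.
- **(F2)** For $D\ge1$, a ball of radius $D\sqrt d$ in $\mathbb R^d$ meets at most $(CD)^d$ cubes of the integer grid, by comparison of volumes.

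**Good configurations:** The *head* $a_k$ of $c_k$ consists of its first $n_0:=\lceil n/\lambda^2\rceil$ coordinates. Set
$$
r:=\tfrac R2\sqrt{n_0/n}\ge\lambda^3/2,\qquad L:=2\lceil\lambda^3\rceil.
$$
The heads, and the configuration, are *good* if
$$
r\|t\|\le\Big\|\sum_kt_ka_k\Big\|\le3r\|t\|\qquad\text{for all $L$-sparse }t\in\mathbb R^K.
$$
A configuration is *typical* if all $\|c_k\|\le3R/2$ and it stays good when each centroid is moved by at most $1$.

**Lemma 1.**

*(a) $\mathcal C$ is typical with probability tending to $1$.*

*(b) Let the heads be good, let $g\sim\mathcal N(0,\tau^2I_{n_0})$ with $\tau^2\ge\frac12$, and let $\phi_1,\dots,\phi_K$ be signatures. The moments of order at most $L$ of $\sum_k\phi_k(g^Ta_k)$ are within $K^{-10}$ of those of $\sum_k\phi_k(U_k)$, where the $U_k$ are independent uniform phases.*

*(c) If $\mathcal C,\mathcal C'$ are fixed and good, then $\mathbb E\,s(\mathcal C)^4\le4K^2$ and*
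$$
\mathbb E\big(s(\mathcal C)-s(\mathcal C')\big)^2=\sum_k\bar v\big(\operatorname{dist}(c_k,\mathcal C')\big)+O(K^2e^{-r^2/8}). \tag{3}
$$

*Proof.* (a) The singular values of an $n_0\times L$ standard Gaussian matrix are within $\sqrt L+u$ of $\sqrt{n_0}$, except with probability $2e^{-u^2/2}$ [15]. Take $u=\sqrt{n_0}/10$ and a union bound over $K^L=e^{O(\lambda^4)}$ supports. Since $n_0\ge\lambda^5$, with probability tending to $1$ the heads are good with the better constants $1.6r$ and $2.4r$. Moving the centroids changes these constants by at most $\sqrt L=o(r)$. The norm bound follows from Gaussian concentration.

(b) The joint law of at most $L$ phases $g^Ta_k \bmod 2\pi$ has Fourier coefficient at most $e^{-r^2\|t\|^2/4}$ at each integer vector $t$. Summing over $t\neq0$, its density is within $e^{-\lambda^5}$ of $1$. Each moment expands into at most $K^L$ products bounded by $1$, and $K^Le^{-\lambda^5}\le K^{-10}$.

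(c) For the fourth moment, condition on $\xi$ and on the coordinates of $\omega$ outside the head, and use (b). Next, the signatures of two points at distance $d$ have covariance
$$
\kappa(d)=\sum_p|F_p|^2e^{-p^2d^2/2}\le e^{-d^2/2},
$$
and $\bar v(d)=2\kappa(0)-2\kappa(d)$. The points of a good configuration are at least $r$ apart. When the square is expanded, each term is therefore $O(e^{-r^2/8})$, except the diagonal terms and those pairing $c_k$ with its nearest point in $\mathcal C'$. ∎

## 3 Thresholds for general signature functions

Both bounds come from estimating the probability that two configurations give nearly the same measurement. When $n\ll K$, the $K$ terms of a measurement are far from independent. The next lemma shows that their sum nevertheless obeys the Littlewood–Offord bound for independent terms.

**Lemma 2.** *Let the heads be good and let $g\sim\mathcal N(0,I_{n_0})$. Let $\phi_1,\dots,\phi_K$ be signatures bounded by $\frac12$. Put $Y=\sum_k\phi_k(g^Ta_k)$ and $V=\sum_k\|\phi_k\|^2$. Then*
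$$
\sup_z\mathbb P(|Y-z|\le1)\le C(1+V)^{-1/2}.
$$

*Proof.* Esseen's inequality [16] bounds the left side by $C\int_{-1}^1|\mathbb Ee^{itY}|\,dt$, for any real random variable $Y$. Since $V\le K$, it is enough to show that
$$
|\mathbb Ee^{itY}|\le e^{-t^2V/3}+K^{-1}\qquad(|t|\le1). \tag{4}
$$

*Step 1: small variance.* In the more general setting of Lemma 1(b), we claim that
$$
|\mathbb Ee^{itY}|\le e^{-t^2V/3}+K^{-5}\qquad\text{if }|t|\le1\text{ and }t^2V\le L/20. \tag{5}
$$
Let $Y^*=\sum_k\phi_k(U_k)$. Taylor expansion of each independent factor gives $|\mathbb Ee^{itY^*}|\le e^{-t^2V/3}$ and $\mathbb Ee^{\pm2tY^*}\le e^{5t^2V}$. Since $L$ is even,
$$
\mathbb E(tY^*)^L/L!\le2^{-L}\,\mathbb E\cosh(2tY^*)\le2^{-L}e^{L/4}\le K^{-10}.
$$
Expanding $e^{itY}$ and $e^{itY^*}$ to order $L-1$ and applying Lemma 1(b) now gives (5).

*Step 2: symmetrization.* Suppose that $t^2V>L/20$. Define
$$
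B_k=\sum_p|\hat\phi_k(p)|^2\min(1,p^2h^2)\le1,\qquad B=\sum_kB_k.
$$
As $h$ goes from $0$ to $1$, $B$ goes continuously from $0$ to $V$. Choose $h$ so that $t^2B=\lambda^{3/2}$.

Write $g=g_0+\frac hr g_1$, where $g_1$ is standard Gaussian and $g_0$ is independent with covariance $(1-h^2/r^2)I$. Let $g_2$ be an independent copy of $g_1$. By Cauchy–Schwarz over $g_0$,
$$
|\mathbb Ee^{itY}|^2\le\mathbb E_{g_1,g_2}\Big|\mathbb E_{g_0}\exp\Big(it\sum_k\tilde\phi_k(g_0^Ta_k)\Big)\Big|, \tag{6}
$$
where $\tilde\phi_k=\phi_k(\cdot+\frac hrg_1^Ta_k)-\phi_k(\cdot+\frac hrg_2^Ta_k)$ is again a signature. With $W_k=\frac hr(g_1-g_2)^Ta_k$, we have
$$
\|\tilde\phi_k\|^2=\sum_p4|\hat\phi_k(p)|^2\sin^2(pW_k/2).
$$
We will apply (5) to the $\tilde\phi_k$, so we need two-sided bounds on $\tilde V=\sum_k\|\tilde\phi_k\|^2$.

*Step 3: upper bound on $\tilde V$.* Each $W_k$ has variance at most $18h^2$. Except with probability $2K^{-4}$, all $W_k^2\le180\lambda h^2$. In that case $t^2\tilde V\le180\lambda^{5/2}\le L/20$.

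*Step 4: lower bound on $\tilde V$.* Call $k$ *bad* if $\|\tilde\phi_k\|^2<\alpha B_k$, where $\alpha$ is a small absolute constant. Given fewer than $L$ of the other $W_{k'}$, the variable $W_k$ is Gaussian with standard deviation at least $h$, because the heads are good. By (F1), for each $p\ne0$ the event
$$
4\sin^2(pW_k/2)<2\alpha\min(1,p^2h^2)
$$
has conditional probability at most $C\sqrt\alpha$. If $k$ is bad, the indices $p$ for which this event occurs carry at least half of the sum defining $B_k$. By Markov's inequality, we can fix $\alpha$ so that $k$ is bad with conditional probability at most $1/100$.

Let $\ell=\lceil\lambda\rceil$, and expand the next power one index at a time. A new index is bad with conditional probability at most $1/100$, while the indices already used have total weight at most $\ell$. Since $B\ge\lambda^{3/2}$,
$$
\mathbb E\Big(\sum_{k\text{ bad}}B_k\Big)^\ell\le(B/100+\ell)^\ell\le(B/50)^\ell.
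$$
Except with probability $25^{-\ell}\le K^{-3}$, the bad indices thus carry at most $B/2$, and then $\tilde V\ge\alpha B/2$.

Inserting (5) into (6) yields
$$
|\mathbb Ee^{itY}|^2\le2K^{-4}+K^{-3}+e^{-\alpha\lambda^{3/2}/6}+K^{-5}\le K^{-2}.
$$
This proves (4). ∎

We measure the roughness of $f$ by a fixed exponent $\beta\in[\frac12,1]$ such that
$$
|\{w:v(w)\le u\}|\le Au^\beta\qquad\text{for all }u\ge1/K. \tag{7}
$$
Define
$$
\psi(d):=\big(1+K\min(d,1)^{1/\beta}\big)^{-1/2},\qquad Q(\mathcal C,\mathcal C'):=\sup_z\mathbb P\big(|s(\mathcal C)-s(\mathcal C')-z|\le1\big).
$$
By (F2) and independence of the entries, for fixed configurations and $D\ge1$,
$$
\mathbb P\big(\|S(\mathcal C)-S(\mathcal C')\|\le D\sqrt m\big)\le\big(CD\,Q(\mathcal C,\mathcal C')\big)^m. \tag{8}
$$

**Lemma 3.** *Assume (7). Let $\mathcal C,\mathcal C'$ have the same good heads, and put $u_k=c_k'-c_k$. Let $d_k=\|u_k\|$ for odd $k$, and $d_k=\operatorname{dist}(u_k,\mathbb Ru_{k-1})$ for even $k$. Then*
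$$
Q\le C\lambda\prod_k\psi(\|u_k\|)^{1/K}\qquad\text{and}\qquad Q\le C\prod_k\psi(d_k)^{1/K}.
$$

*Proof.* Condition on $\xi$ and on the coordinates of $\omega$ outside the head. This fixes every $\omega^Tu_k$. Lemma 2 then applies to $\frac14(s(\mathcal C)-s(\mathcal C'))$, with $V=\frac1{16}\sum_kv(\omega^Tu_k)$. Put $T_k=1+Kv(\omega^Tu_k)$. The inequality of arithmetic and geometric means gives
$$
Q\le C\,\mathbb E\Big(\frac1K\sum_kT_k\Big)^{-1/2}\le C\,\mathbb E\prod_kT_k^{-1/(2K)}. \tag{9}
$$

Let $W$ be Gaussian with any mean and standard deviation $d$. Put $T=1+Kv(W)$ and $T_0=K\min(d,1)^{1/\beta}$. For $1\le x\le T_0$, (F1) and (7) give
$$
\mathbb P(T\le x)\le C(x/T_0)^\beta\le C\psi(d)\sqrt x.
$$
The final bound is trivial for the remaining $x\ge1$. Integrating this tail, and using $T\ge1$, we obtain
$$
\mathbb ET^{-1/2}\le C\lambda\psi(d),\qquad \mathbb ET^{-b}\le C\psi(d)^{2b}\quad(0<b\le\tfrac13). \tag{10}
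$$

Hölder's inequality over the $K$ factors in (9) gives the first claim. For the second, apply Hölder over the $G=\lceil K/2\rceil$ groups $\{1,2\},\{3,4\},\dots$. Each $T_k$ then has exponent $-b$, where $b=G/(2K)\le\frac13$. In a pair $\{k-1,k\}$, the variable $\omega^Tu_k$ has standard deviation $d_k$ given $\omega^Tu_{k-1}$. Applying (10) first conditionally and then unconditionally proves the claim. ∎

We can now prove the lower bound.

**Proposition 1.** *Assume (2) and (7). Let the observation be any random $y\in\mathbb Z^m$ with $\mathbb E\|y-S(\mathcal C)\|^2\le Am$. For fixed $\eta\in(0,1)$, every $m\le(1-\eta)\,2(\beta+\rho)nK$ is insufficient.*

*Proof.* Fix $\epsilon>0$ and $t=o(R)$.

*Step 1: collisions between nearby configurations.* Fix good heads, and draw $\mathcal C,\mathcal C'$ independently from the prior given these heads. The $u_k$ are independent isotropic Gaussian vectors in dimension $n-n_0$. Put $\nu=n-n_0-1$. By rotation invariance the $d_k$ are independent, and each is $R\sqrt{2/n}$ times a chi variable with $\nu$ or $\nu+1$ degrees of freedom. Hence
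$$
\mathbb P(d_k\le x)\le(Cx/R)^\nu\qquad(x>0). \tag{11}
$$

Set $\mu=(2-\eta)(\beta+\rho)n$, so that $\mu\le2(\beta+\rho)\nu$ for large $K$. Let $d^*$ denote $d$ clipped to $[K^{-\beta},1]$. Then $\sqrt K\psi(d)\le(d^*)^{-1/(2\beta)}$ and $(d^*)^{-\rho/\beta}\le R$, so
$$
(\sqrt K\psi(d))^\mu\le(R/d^*)^\nu.
$$
The left side is also at most $1$ when $d\ge1$. Split the event $d_k<1$ into $O(\lambda)$ dyadic ranges of $d_k^*$. By (11), each range contributes at most $C^n$ to $\mathbb E(\sqrt K\psi(d_k))^\mu$. The second bound of Lemma 3 therefore gives
$$
\mathbb E(\sqrt K\,Q)^{\mu K}\le C^{nK}.
$$

Let $\mathcal E$ be the event that $\|u_k\|\le2t$ for at least $\epsilon K$ indices. By (11), $\mathbb P(\mathcal E)\le2^K(Ct/R)^{\epsilon K\nu}$. Since $m/(\mu K)\le1-\eta/2$ and $\nu\ge n/2$, Hölder's inequality gives
$$
\mathbb E\big[(\sqrt K\,Q)^m1_{\mathcal E}\big]\le C^{nK}(Ct/R)^{\epsilon\eta nK/4}. \tag{12}
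$$

*Step 2: from collisions to decoders.* By conditioning on its internal randomness, we may assume that the decoder is deterministic. Fix $D\ge1$. By Lemma 1 and Markov's inequality, except with probability $o(1)+C/D^2$, the heads are good and
$$
\|y-S(\mathcal C)\|\le D\sqrt m,\qquad\|S(\mathcal C)\|\le D\sqrt{Km}.
$$
Then $y$ lies in a fixed set $\mathcal Y$ of at most $(CD\sqrt K)^m$ integer vectors.

A *labeling* $l$ assigns an index $l_k\in\{1,\dots,K\}$ to at least $\epsilon K$ of the indices $k$. There are at most $(K+1)^K$ labelings. Fix good heads. For $z\in\mathcal Y$, let $p_{z,l}$ be the conditional probability, given $\Omega$ and $\xi$, that
$$
\|S(\mathcal C)-z\|\le D\sqrt m\quad\text{and}\quad\|c_k-\hat c_{l_k}(z,\Omega,\xi)\|\le t\ \text{ for all labeled }k. \tag{13}
$$
Apart from the exceptional event, $\mathrm{rec}_t\ge\epsilon$ implies (13) for some $(z,l)$. It remains to bound $\mathbb E\sum_{z,l}p_{z,l}$.

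The square $p_{z,l}^2$ is the conditional probability that $\mathcal C$ and $\mathcal C'$ both satisfy (13). This forces $\mathcal E$ and $\|S(\mathcal C)-S(\mathcal C')\|\le2D\sqrt m$. For given $\mathcal C,\mathcal C'$, it can hold for at most $(CD)^m(K+1)^K$ pairs $(z,l)$. By Cauchy–Schwarz, (8) and (12),
$$
\begin{aligned}
\Big(\mathbb E\sum_{z,l}p_{z,l}\Big)^2&\le|\mathcal Y|\,(K+1)^{2K}(CD)^m\,\mathbb E\big[(CDQ)^m1_{\mathcal E}\big]\\
&\le(CD^3)^{4nK}(Ct/R)^{\epsilon\eta nK/4}.
\end{aligned}
$$
This tends to $0$ uniformly over good heads, because $t/R\to0$. Thus $\limsup\mathbb P(\mathrm{rec}_t\ge\epsilon)\le C/D^2$, and $D$ is arbitrary. ∎

For the upper bound, the decoder tries every value of the heads, keeps one candidate for each, and uses a few fresh measurements to choose among them.

**Proposition 2.** *Assume (2), (7) and $v(w)\le A|w|$. Fix $\theta\in(0,\beta]$, and let $\tilde{\mathcal C}$ be the rounding of $\mathcal C$ to the lattice $K^{-\theta}n^{-1/2}\mathbb Z^n$. Suppose that, given the data (centroids and examples), the triples $(\omega_j,\xi_j,y_j)$ are i.i.d. Suppose also that, with probability tending to $1$,*
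$$
\mathbb E\big[(y_1-S_1(\tilde{\mathcal C}))^2\,\big|\,\mathrm{data}\big]\le\lambda. \tag{14}
$$
*For fixed $\eta\in(0,1)$, every $m\ge(1+\eta)\,2(\theta+\rho)nK$ is sufficient.*

*Proof.* Fix $\epsilon\in(0,1)$. Condition on data for which $\mathcal C$ is typical and (14) holds. Put $\delta=K^{-\theta}$ and $\mu=2(\theta+\rho)n$. Let $\Gamma$ be the set of lattice points of norm at most $2R$, so that $\tilde{\mathcal C}\in\Gamma^K$ is good. We use two disjoint batches of measurements, of sizes
$$
m_1=\lceil(1+\eta/2)\mu K\rceil,\qquad m_2=\lceil\eta\mu K/4\rceil.
$$

*Step 1: a short list.* A *candidate* is a good $\mathcal C'\in\Gamma^K$ with $\|y-S(\mathcal C')\|\le\lambda\sqrt{m_1}$ on the first batch. By (14), $\tilde{\mathcal C}$ is a candidate with probability at least $1-1/\lambda$. For each value of the $K$ heads that admits a candidate, the decoder keeps the first one in a fixed order. By (F2), the resulting list has at most $K^{3n_0K}=e^{o(nK)}$ elements.

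*Step 2: the list contains an accurate configuration.* We first note that
$$
\psi(x)^\mu\le(4\delta/x)^n\qquad(\delta\le x\le4R).
$$
For $x\le1$, the left side is at most $(Kx^{1/\beta})^{-\theta n}\le(\delta/x)^n$, because $\psi\le1$ and $\theta\le\beta$. For $x\ge1$, it is at most $(\delta/R)^n$.

A ball of radius $x\ge\delta$ contains at most $(Cx/\delta)^n$ lattice points. Summing over $O(\lambda)$ dyadic shells gives
$$
\sum_{c'\in\Gamma}\psi(\|c'-\tilde c_k\|)^\mu\le C^n. \tag{15}
$$

Let $\epsilon_1\in(0,1)$ be a constant, chosen below. Consider $\mathcal C'\in\Gamma^K$ with the same heads as $\tilde{\mathcal C}$, and with $\|c_k'-\tilde c_k\|\ge\epsilon_1$ for at least $\epsilon_1K$ indices. By (8) and the first bound of Lemma 3, the probability that $\mathcal C'$ and $\tilde{\mathcal C}$ are both candidates is at most
$$
(C\lambda^2)^{m_1}\,(K\epsilon_1^2)^{-\epsilon_1\eta\mu K/4}\prod_k\psi(\|c'_k-\tilde c_k\|)^\mu.
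$$
By (15), the sum over all such $\mathcal C'$ is at most
$$
\exp\big(O(nK\log\lambda)-\epsilon_1\eta\theta\,nK\lambda/2\big)\to0.
$$
With probability tending to $1$, the list thus contains a configuration $\mathcal C^\circ$ with $\|c_k^\circ-\tilde c_k\|<\epsilon_1$ for all but $\epsilon_1K$ indices. By (3), a fresh measurement satisfies
$$
\mathbb E\big(s(\tilde{\mathcal C})-s(\mathcal C^\circ)\big)^2\le C\epsilon_1K. \tag{16}
$$

*Step 3: selection.* Call a list element $\mathcal C'$ *wrong* if more than $\epsilon K$ of the $\tilde c_k$ are farther than $\epsilon/2$ from it. By (F1) and (7), $\bar v(\epsilon/2)\ge\epsilon^2/C$. For wrong $\mathcal C'$, Lemma 1(c) then shows that $Y=s(\tilde{\mathcal C})-s(\mathcal C')$ has
$$
\mathbb EY^2\ge\epsilon^3K/C,\qquad\mathbb EY^4\le CK^2.
$$
The Paley–Zygmund inequality provides $\tau=\tau(\epsilon,A)>0$ such that $\mathbb P(|Y|>2\tau\sqrt K)\ge4\tau$.

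Say that measurement $j$ of the second batch *rejects* $\mathcal C'$ if $|y_j-S_j(\mathcal C')|>\tau\sqrt K$. By (14), it rejects a wrong configuration with probability at least $3\tau$. By (14) and (16), it rejects $\mathcal C^\circ$ with probability at most $\tau$, once $\epsilon_1$ is small enough.

The decoder returns the list element with the fewest rejections. The second batch is independent of the list. By Hoeffding's inequality, the output is therefore wrong with probability at most $o(1)+e^{o(nK)-2\tau^2m_2}\to0$. An output that is not wrong has $\mathrm{rec}_\epsilon\ge1-\epsilon$, since $\delta\to0$. ∎

The two bounds meet when $K^{-\beta}$ is the true resolution of the signature.

**Corollary 1.** *Assume (2), (7), $v(w)\le A|w|$ and $\bar v(K^{-\beta})\le A/K$. Let $y\in\mathbb Z^m$ satisfy $\mathbb E(y_1-S_1(\mathcal C))^2\le A$, with the triples $(\omega_j,\xi_j,y_j)$ i.i.d. given the data. Then the threshold is $2(\beta+\rho)nK$.*

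*Proof.* Proposition 1 gives the lower bound. For the upper bound, take $\theta=\beta$. For typical $\mathcal C$, (3) gives $\mathbb E(s(\mathcal C)-s(\tilde{\mathcal C}))^2\le A+1$. Markov's inequality over the data then yields (14). ∎

## 4 The threshold of QCKM

We now specialize to one-bit signatures. Every such signature is at least as rough as the square wave, in the sense of (7).

**Theorem 1.** *Consider the model of Sec. 2 with point clusters, under (2).*

*(a) The exact QCKM sketch $z_{X,q}$ has threshold $(2+2\rho)nK$.*

*(b) Let $f$ be any signature with values in $\{-1,1\}$, possibly depending on $K$, $n$ and $R$. For fixed $\eta\in(0,1)$, every $m\le(1-\eta)(2+2\rho)nK$ is insufficient for the exact sketch $z_{X,f}$.*

*(c) The sketch $z_{X,\cos}$, rounded to multiples of $1/K$, has threshold $(1+2\rho)nK$.*

*Proof.* (b) For such $f$, the function $v(w)=2\|f(\cdot+w)-f\|_{L^1}$ is continuous and subadditive. Its mean is $2$, because $f$ is centered.

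Let $0<u\le1$, $E=\{v\le u\}$ and $J=\lceil1/u\rceil$. The $J$-fold sumset of $E$ lies in $\{v\le Ju\}$. Since $Ju<2$, this set does not have full measure. Nonempty compact subsets of the circle satisfy the Raikov–Kneser inequality [17],
$$
|E+E'|\ge\min(1,|E|+|E'|).
$$
Hence $J|E|<1$, and so $|E|\le u$. This is (7) with $\beta=A=1$. Proposition 1 applies to the integer vector $y=S(\mathcal C)$.

(a) For $q$, we have $v(w)=4|w|/\pi$ on $[-\pi,\pi]$. Corollary 1 applies with $\beta=1$ and $y=S(\mathcal C)$.

(c) For the cosine, $v(w)=1-\cos w$. Corollary 1 applies with $\beta=\frac12$ and $y$ the integer rounding of $S(\mathcal C)$. ∎

Universal quantization thus has the smallest threshold among one-bit signatures, and it costs $nK$ more measurements than the cosine. When $R=K^{o(1)}$, the ratio tends to $2$. The cosine owes none of this advantage to extra storage, since both sketches take their values in the same grid.

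## 5 Three variations on QCKM

The first variation shows how the overhead depends on the width of the clusters. The other two keep the one-bit output but modify the input of the quantizer.

**Theorem 2.** *Consider the model of Sec. 2 under (2), with sketch entries rounded to multiples of $1/K$.*

*(a) **Gaussian clusters.** Fix $\gamma\in(0,1]$, put $\sigma=K^{-\gamma}$, and assume also that $n\ge K^{1-\gamma}$. Let each cluster consist of $N/K\ge K$ independent samples from $\mathcal N(c_k,\frac{\sigma^2}nI_n)$. The threshold is $(1+\gamma+2\rho)nK$ for $q$, and $(1+2\rho)nK$ for the cosine.*

*(b) **Fresh noise.** Take point clusters with $N\ge K^2$. Let example $i$ contribute $q(\omega_j^Tx_i+\xi_j+e_{ij})$ to entry $j$. The $e_{ij}$ are independent, unknown to the decoder, and have density $\frac12\cos e$ on $[-\frac\pi2,\frac\pi2]$. The threshold is $(1+2\rho)nK$.*

*(c) **Rounding first.** Take point clusters and fix $\theta\in(0,1]$. Round each example to $K^{-\theta}n^{-1/2}\mathbb Z^n$ before applying the QCKM sensor. For fixed $\eta\in(0,1)$, every $m\ge(1+\eta)(2\theta+2\rho)nK$ is sufficient.*

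*Proof.* In each case, let $y$ be $K$ times the stored sketch.

(a) For $f\in\{q,\cos\}$, put $f_\sigma(t)=\mathbb Ef(t+\sigma\zeta)$. We apply Corollary 1 to $f_\sigma$.

We first check that $y$ is close to the sketch built from $f_\sigma$. Given $\mathcal C,\omega,\xi$, an unrounded entry of $Kz_{X,f}$ has variance at most $K^2/N\le1$. Its mean is $\sum_kf_{\sigma'}(\omega^Tc_k+\xi)$, where $\sigma'=\sigma\|\omega\|/\sqrt n$. Since $|F_p|\le1/|p|$, for all $x>0$,
$$
\|\partial_xf_x\|^2\le\sum_pp^2x^2e^{-p^2x^2}\le C/x.
$$
Hence $\Delta:=f_{\sigma'}-f_\sigma$ satisfies $\|\Delta\|\le C|\sqrt{\sigma'}-\sqrt\sigma|$, and $\mathbb E\|\Delta\|^2\le C\sigma/n$. Averaging first over $\mathcal C$ and $\xi$,
$$
\mathbb E\Big(\sum_k\Delta(\omega^Tc_k+\xi)\Big)^2\le K\,\mathbb E\|\Delta\|^2+4K^2\,\mathbb Ee^{-R^2\|\omega\|^2/n}\le C.
$$
Here we used $K\sigma\le n$, and the fact that the last expectation equals $(1+2R^2/n)^{-n/2}=o(K^{-2})$. Thus $y$ satisfies the hypothesis of Corollary 1.

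It remains to find $\beta$. For the cosine, $f_\sigma=e^{-\sigma^2/2}\cos$, so $\beta=\frac12$. For $q_\sigma$,
$$
v(w)=\sum_{p\text{ odd}}\frac{16}{\pi^2p^2}e^{-p^2\sigma^2}\sin^2(pw/2)\asymp\min(|w|,w^2/\sigma)\qquad(|w|\le\pi).
$$
The lower bound follows by keeping the terms with $1\le p\le\min(\pi/|w|,1/\sigma)$. The two upper bounds follow by dropping the exponential and by using $|\sin x|\le|x|$.

Take $\beta=(1+\gamma)/2$. For $1/K\le u\le1$ we have $\sigma\le u^\gamma$, so
$$
|\{v\le u\}|\le C\max(u,\sqrt{\sigma u})\le Cu^\beta.
$$
Finally, $\bar v(K^{-\beta})\le CK^{-2\beta}/\sigma=C/K$.

(b) For $t\in[0,\pi]$, we have $\mathbb P(q(t+e)=1)=\mathbb P(e<\frac\pi2-t)=\frac12(1+\cos t)$. By symmetry, $\mathbb E\,q(t+e)=\cos t$ for all $t$. Given the centroids, frequencies and dithering, each entry of $K$ times the unrounded sketch has variance at most $K^2/N\le1$. Corollary 1 applies with $f=\cos$.

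(c) Here $y=S(\tilde{\mathcal C})$ exactly, so Proposition 2 applies with $f=q$ and $\beta=1$. ∎

The sensor in (b) realizes the stochastic rounding of Fourier features used in [18]. Part (c) goes below the number of unknown coordinates: when $R=K^{o(1)}$, any fixed positive multiple of $nK$ suffices for a small enough $\theta$. Rounding discards the fine position of each centroid, which the unmodified sensor forces the decoder to resolve.

## 6 Conclusion

For equally weighted point clusters with Gaussian centroids, under (2) and with $R=K^{o(1)}$, the empirical rule that $m$ is proportional to $nK$ holds for the optimal decoder. Its constant is $1$ for the cosine and $2$ for the universal quantizer. In this model, no choice of decoder or of one-bit signature can bring the overhead down to 25%.

These results do not contradict the experiments of [1], which use a greedy decoder, few clusters, and two measurements per frequency. Our statements are asymptotic and concern independent frequencies, and our decoder takes exponential time. We have not determined the threshold in fixed dimension or with unknown cluster weights, nor whether an efficient algorithm can approach it.
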